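\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{thmA}{Theorem \ref{main}}
\newtheorem*{thmB}{Theorem \ref{inter}}
\newtheorem*{thmC}{Theorem \ref{exact}}
\newtheorem*{thmD}{Theorem \ref{infinite}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{defn*}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{nota}{Notation}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Pa}{\mathcal P}
\newcommand{\U}{\mathrm U}
\newcommand{\one}{\mathbf 1}

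\title[The cost of the interaction decomposition]{The cost of the interaction decomposition and of the linearized marginal problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The interaction decomposition of factor spaces splits a function into potentials, gives the intersection property, and produces a signed measure with prescribed consistent marginals (Kellerer's theorem). We study the best constants in these three statements, for the supremum and total variation norms, in the worst case over all finite alphabets. For arbitrary hypergraphs on $n$ variables, each constant lies between an $\ell^1$ norm of M\"obius coefficients and that norm divided by $2n-1$. For instance, the marginals of order $n-1$ can force an exponentially large total variation. For the marginal problem we also identify the exact constant. It is the least norm of a universal signed combination of conditionally independent gluings, and it is computable. For infinite products and hyperedges of bounded size, we deduce that Kellerer's theorem holds if and only if the finite subgraphs of the underlying graph have bounded average degree. The main tool is a profinite acyclic cover to which consistent marginals lift.

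\smallskip
\noindent\textbf{MSC2020 subject classifications:} Primary 60E05; secondary 06A07, 05C65, 62H22\\
\noindent\textbf{Keywords.} Interaction decomposition, Marginal problem, M\"obius inversion, Acyclic covers
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Motivation}

Let $I$ be a set with $n\geq1$ elements and let $E=\prod_{i\in I}E_i$ be a product of non-empty finite sets, called alphabets. For $a\subseteq I$ put $E_a=\prod_{i\in a}E_i$. The factor space $\U(a)\subseteq\R^E$ consists of the functions that depend only on $x_a\in E_a$. For a lower set $\B$ of the power set $\Pa(I)$, put $\U(\B)=\sum_{a\in\B}\U(a)$.

Factor spaces have an interaction decomposition $\U(a)=\bigoplus_{b\subseteq a}S_b$. Sergeant-Perthuis \cite{SP} proved that, for increasing families of subspaces over a well-founded poset, such a decomposition exists exactly when the intersection property holds:
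\begin{equation}\tag{I}
\U(\B)\cap\U(\C)=\U(\B\cap\C)\qquad\text{for all lower sets }\B,\C.
\end{equation}
He deduced a decomposition for the cylindrical functions on an arbitrary product.

One motivation for that work is the marginal problem. A \emph{consistent family} on $\B$ is a collection of probability measures $p_a$ on $E_a$, $a\in\B$, such that $p_b$ is the marginal of $p_a$ whenever $b\subseteq a$. A \emph{solution} is a signed measure on $E$ with these marginals. Kellerer \cite{Kel} showed that a solution always exists; see also \cite{Mat}, and \cite{BPSV} for a cohomological extension. Vorob'ev \cite{Vor} showed that a non-negative solution always exists if and only if $\B$ is acyclic.

These results do not say how large a solution has to be when $\B$ is not acyclic. Its total variation measures how far the marginals are from having a joint law, and it must stay bounded if Kellerer's theorem is to pass to infinite products. In the same way, (I) does not say how close to $\U(\B\cap\C)$ two nearby elements of $\U(\B)$ and $\U(\C)$ have to be. The interaction decomposition gives linear formulas, hence upper bounds. Vorob'ev's construction shows that non-linear formulas can do better. We determine how much better.

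Signed solutions are used in the study of contextuality and of no-signalling correlations \cite{AB,AS}. Their least norm was computed for small Bell scenarios in \cite{OBC} and estimated for two parties in \cite{APV}. Loubenets \cite{Lou} bounded it from above for quantum correlations between any number of parties. We know of no earlier two-sided estimate valid for every $\B$.

\begin{nota}
All lower sets are non-empty. A \emph{hypergraph} on $I$ is a lower set that contains every singleton. We write $\hat a=\{b:b\subseteq a\}$ and $\B_W=\{a\in\B:a\subseteq W\}$. For a function, $\|f\|$ is the supremum norm. For a signed measure, $\|\mu\|=|\mu|(E)$, and $\mu_a$ is the marginal on $E_a$. The set $I$ is finite until Section \ref{sec-infinite}.
\end{nota}

\subsection{Main results of this document}

\subsubsection{Three constants}

\begin{defn*}
Let $\gamma(\B)$, $\beta(\B)$ and $\iota(\B,\C)$ be the least non-negative constants for which the following hold \emph{for all finite alphabets}.
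\begin{enumerate}
\item Every consistent family on $\B$ has a solution with $\|\mu\|\leq\gamma(\B)$.
\item Every $f\in\U(\B)$ is a sum $\sum_{a\in\B}f_a$ with $f_a\in\U(a)$ and $\sum_a\|f_a\|\leq\beta(\B)\|f\|$.
\item For $f\in\U(\B)$ and $g\in\U(\C)$ there is $h\in\U(\B\cap\C)$ with $\|f-h\|\leq\iota(\B,\C)\|f-g\|$.
\end{enumerate}
\end{defn*}

\begin{defn*}[M\"obius norm]
Every $t:\Pa(I)\to\R$ has a unique expansion $t=\sum_a\tilde t(a)\one_{\hat a}$, with $\tilde t(a)=\sum_{b\supseteq a}(-1)^{|b\setminus a|}t(b)$. We put $\|t\|_M=\sum_a|\tilde t(a)|$ and
\[
M(\B)=\|\one_\B\|_M,\qquad
M(\B,\C)=\min\{\|t\|_M:\ t=1\text{ on }\B\setminus\C,\ t=0\text{ on }\C\setminus\B\}.
\]
\end{defn*}

Thus $M(\B)$ is the sum of the absolute values of the reduced Euler characteristics of the links of $\B$.

\subsubsection{Optimality theorems}

\begin{thmA}
For every hypergraph $\B$ on $n$ variables,
\[
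\frac{M(\B)}{2n-1}\leq\gamma(\B)\leq\beta(\B)\leq M(\B).
\]
For every $n$, the factor $2n-1$ is the best possible in this statement.
\end{thmA}

\begin{thmB}
For all lower sets $\B,\C$ on $n$ variables,
\[
\frac{M(\B,\C)}{2n-1}\leq\iota(\B,\C)\leq M(\B,\C).
\]
\end{thmB}

The upper bounds are those of the interaction decomposition. In the worst case, therefore, no method improves on it by more than a factor $2n-1$. The M\"obius norms themselves can be exponential in $n$: if $\B$ consists of all proper subsets of $I$, then $M(\B)=2^n-1$.

\subsubsection{The exact constant}

From a consistent family one can build probability laws on $E$ by gluing copies of the $p_a$ along a tree, conditionally independently, and keeping one copy of each variable. A \emph{gluing formula} is an absolutely summable signed combination $w$ of such constructions in which all unwanted marginals cancel formally (Definition \ref{def-formula}). It depends only on $\B$, and it solves every consistent family on all finite alphabets.

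\begin{thmC}
For every hypergraph $\B$ on a finite set, $\gamma(\B)$ is the minimum of $\|w\|_1$ over all gluing formulas $w$.
\end{thmC}

It follows that $\gamma(\B)$ can be computed to any precision, although its definition puts no bound on the alphabets (Corollary \ref{computable}).

\subsubsection{Infinite products}

\begin{thmD}[case of bounded size]
Let $\B$ be a hypergraph on an arbitrary set, with members of bounded finite size. The following are equivalent.
\begin{enumerate}
\item Every consistent family on $\B$ with finite alphabets is the family of marginals of a finite signed measure on the product.
\item The finite subgraphs of the graph formed by the pairs in $\B$ have bounded average degree.
\end{enumerate}
\end{thmD}

\begin{rem}
The alphabets in our lower bounds are of tower size, and we claim no lower bound for a fixed alphabet. Binary alphabets can behave very differently (Remark \ref{binary}).
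\end{rem}

\subsection{Structure of this document}

Section \ref{sec-upper} recalls the upper bounds. Section \ref{sec-cover} constructs the acyclic covers, and Section \ref{sec-optimal} derives the optimality theorems from them. Section \ref{sec-gluing} gives the exact value of $\gamma$. Examples are in Section \ref{sec-examples} and infinite products in Section \ref{sec-infinite}.

\section{Upper bounds from the interaction decomposition}\label{sec-upper}

The formulas of this section are classical \cite{Kel,Mat,Lau}. Fix $o\in E$ and put
\[
R_af(x)=f(x_a,o_{I\setminus a}),\qquad s_b=\sum_{a\subseteq b}(-1)^{|b\setminus a|}R_a .
\]
Then $s_bf\in\U(b)$ and $R_a=\sum_{b\subseteq a}s_b$. Let $i\in b$. By pairing the terms $a$ and $a\cup\{i\}$, one sees that $s_bf(x)=0$ if $x_i=o_i$, and that $s_bf=0$ if $f$ does not depend on $x_i$. In particular $s_bf=0$ when $f\in\U(\B)$ and $b\notin\B$. The images of the $s_b$ form an interaction decomposition.

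For $t:\Pa(I)\to\R$ let
\begin{equation}\label{multiplier}
T_t=\sum_bt(b)s_b=\sum_a\tilde t(a)R_a .
\end{equation}
The second expression gives $\|T_tf\|\leq\|t\|_M\|f\|$.

\begin{nota}
For $t=\one_\B$ we write $c_a=\tilde t(a)$. These coefficients vanish outside $\B$ and equal $1$ on its maximal members.
\end{nota}

\begin{lem}\label{kellerer}
If $(p_a,a\in\B)$ are signed measures compatible under marginalization, then $\mu=\sum_{a\in\B}c_a\,p_a\otimes\delta_{o_{I\setminus a}}$ satisfies $\mu_b=p_b$ for all $b\in\B$.
\end{lem}

\begin{proof}
Let $f\in\U(b)$. Since $R_af\in\U(a\cap b)$,
\[
\int f\,d\mu=\sum_ac_a\int R_af\,dp_a=\sum_ac_a\int R_af\,dp_b=\int T_{\one_\B}f\,dp_b=\int f\,dp_b.\qedhere
\]
\end{proof}

\begin{prop}\label{upper}
One has $\gamma(\B)\leq\beta(\B)\leq M(\B)$ and $\iota(\B,\C)\leq M(\B,\C)$.
\end{prop}

\begin{proof}
For $f\in\U(\B)$, Equation \eqref{multiplier} gives $f=\sum_{a\in\B}c_aR_af$. Hence $\beta(\B)\leq M(\B)$.

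Let $p$ be a consistent family. By Lemma \ref{kellerer}, the linear form $\sum_af_a\mapsto\sum_a\int f_a\,dp_a$ is well defined on $\U(\B)$. Its norm is at most $\beta(\B)$, and a Hahn--Banach extension to $\R^E$ is a solution.

Finally, let $t=1$ on $\B\setminus\C$ and $t=0$ on $\C\setminus\B$. For $f\in\U(\B)$ and $g\in\U(\C)$, the function
\[
h=f-T_t(f-g)=\sum_{b\in\B\cap\C}\big((1-t(b))s_bf+t(b)s_bg\big)
\]
lies in $\U(\B\cap\C)$, and $\|f-h\|\leq\|t\|_M\|f-g\|$.
\end{proof}

\section{Acyclic covers of a coloured complex}\label{sec-cover}

\begin{defn}[Coloured complex]
A \emph{coloured complex} $X$ consists of disjoint sets $X_i$, $i\in I$, whose elements are the vertices of colour $i$, and of a family of sets of vertices, called faces. The empty set and the singletons are faces, subsets of faces are faces, and no face has two vertices of the same colour.

The \emph{type} of a face is its set of colours. A face of type $a$ is also regarded as a point of $X_a=\prod_{i\in a}X_i$. The faces with two vertices are the edges of the \emph{graph} of $X$. We write $X[Z]$ for the complex induced on a set $Z$ of vertices.
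\end{defn}

A hypergraph is a coloured complex with one vertex of each colour.

\begin{defn}[Acyclic complex]
An \emph{obstruction} is a finite set $Z$ of vertices of one of two kinds:
\begin{enumerate}
\item $|Z|\geq3$, $Z$ is not a face, and all its proper subsets are faces;
\item $|Z|\geq4$ and the graph induced on $Z$ is a cycle.
\end{enumerate}
A complex is \emph{acyclic} if it has no obstruction. Equivalently, its graph is chordal and every clique is a face.
\end{defn}

Induced subcomplexes of an acyclic complex are acyclic.

A vertex is \emph{simplicial} if its neighbours form a clique. We use Dirac's theorem \cite{Dir}: a finite chordal graph that is not complete has two non-adjacent simplicial vertices.

Given an enumeration $v_1,\dots,v_m$ of the vertices of a finite complex, let $N_k$ be the set of earlier neighbours of $v_k$, and let $C_k=N_k\cup\{v_k\}$. The enumeration is a \emph{perfect ordering} if every $C_k$ is a face. The faces with last vertex $v_k$ are then the subsets of $C_k$ that contain $v_k$. A finite acyclic complex has a perfect ordering, obtained by removing simplicial vertices one at a time. Conversely, in a perfect ordering no vertex can be the last vertex of an obstruction, so a complex that has one is acyclic.

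\begin{lem}\label{step}
Let $X$ be a finite coloured complex. There are a finite coloured complex $X'$ and a surjection from the vertices of $X'$ to those of $X$, preserving colours and sending faces to faces, with the following properties.
\begin{enumerate}
\item Every face $\sigma$ of $X$ lifts to a face of $X'$. If $\tau\subseteq\sigma$, a uniformly random lift of $\sigma$ restricts to a uniformly random lift of $\tau$.
\item If $Z$ is an obstruction of $X$, one cannot lift its vertices in such a way that every edge inside $Z$ lifts to an edge.
\end{enumerate}
\end{lem}

\begin{proof}
For an obstruction $Z$ and a face $\sigma\subseteq Z$, we declare some labellings $\lambda:\sigma\to\Z/(|Z|-1)$ admissible.

If $Z$ is of the first kind, admissible means injective. If $Z$ is of the second kind, fix an orientation of the cycle. Then $\sigma$ is empty, a vertex or an oriented edge $u\to v$. In the last case we require $\lambda(v)=\lambda(u)+1$, and otherwise there is no condition.

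For both kinds, admissible labellings restrict to admissible labellings, and all admissible labellings of a subface of $\sigma$ have the same positive number of admissible extensions to $\sigma$. Moreover, no labelling of the whole of $Z$ is admissible on every edge. For the first kind this is the pigeonhole principle. For the second it holds because $|Z|\not\equiv0$ modulo $|Z|-1$.

A vertex of $X'$ is a vertex $v$ of $X$ together with a label $\lambda_Z(v)\in\Z/(|Z|-1)$ for each obstruction $Z\ni v$. A set of such vertices is a face if it projects bijectively onto a face $\sigma$ of $X$ and $\lambda_Z$ is admissible on $\sigma\cap Z$ for every $Z$.

The set of lifts of $\sigma$ is the product over $Z$ of the sets of admissible labellings of $\sigma\cap Z$. This gives (1). A lift as in (2) would give a labelling $\lambda_Z$ of $Z$ admissible on every edge, which is impossible.
\end{proof}

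We now iterate. Put $X^0=X$ and $X^{j+1}=(X^j)'$. Let $Y_i=\varprojlim_jX^j_i$, a compact metrizable space. A set of vertices of distinct colours is a face of $Y$ if its image in every $X^j$ is a face. The faces of type $a$ form a closed subset of $Y_a$. We call $Y$ the \emph{cover} of $X$.

\begin{thm}\label{cover}
The cover $Y$ of a finite coloured complex $X$ is acyclic. To each face $x$ of $X$, of type $a$, one can attach a probability measure $L_x$ on $Y_a$, concentrated on the faces above $x$, in such a way that
\begin{equation}\label{lift}
(L_x)_b=L_{x_b}\qquad\text{for all }b\subseteq a .
\end{equation}
\end{thm}

\begin{proof}
Let $L_x$ be the law of the sequence $(x^j)_{j\geq0}$ in which $x^0=x$ and $x^{j+1}$ is a uniformly random lift of $x^j$. Equation \eqref{lift} follows from Lemma \ref{step}(1).

Suppose that $Z$ is an obstruction of $Y$, and let $Z^j$ be its image in $X^j$. For large $j$ the map $Z\to Z^j$ is bijective. Each of the finitely many non-faces inside $Z$ has an image that is a non-face for all large $j$. Hence, for large $j$, $X^j[Z^j]$ is isomorphic to $Y[Z]$, and $Z^j$ is an obstruction of $X^j$. But then $Z^{j+1}$ is a lift of $Z^j$ in which every edge lifts to an edge. This contradicts Lemma \ref{step}(2).
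\end{proof}

\begin{rem}
The pigeonhole labels are due to Hodkinson and Otto \cite{HO}. Unwinding induced cycles by labels, and repeating the operation, is an idea of Hubi\v cka, Kone\v cn\'y and Ne\v set\v ril \cite[Sections 7--9]{HKN}. They obtain finite structures whose small substructures map into tree-like ones. Finite complexes without small obstructions were built by group-theoretic methods in \cite{JS,Ott}. Here we keep track of measures and pass to the limit, where every induced subcomplex is itself acyclic. This matters for signed measures, because the M\"obius norm is not monotone under inclusion.
\end{rem}

\begin{lem}\label{limit}
Assume that every $X_i$ is non-empty. Let $\F\subseteq\Pa(I)$, and let $\nu_a$ be a finite signed Borel measure on $Y_a$ for each $a\in\F$. Suppose that, for every $j$, the images of the $\nu_a$ on the sets $X^j_a$ are marginals of a signed measure $\mu^j$ on $X^j_I$ with $\|\mu^j\|\leq C$. Then there is a signed Borel measure $\mu$ on $Y_I$ with $\|\mu\|\leq C$ and $\mu_a=\nu_a$ for all $a\in\F$.
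\end{lem}

\begin{proof}
Transport $\mu^j$ to $Y_I$ by a section of the surjection $Y_I\to X^j_I$. Let $\mu$ be a weak$^*$ cluster point of these measures, so that $\|\mu\|\leq C$. The measures $\mu_a$ and $\nu_a$ agree on every function that factors through some $X^j_a$. Such functions are dense in $C(Y_a)$.
\end{proof}

\section{Optimality of the interaction decomposition over finite products}\label{sec-optimal}

\begin{lem}\label{small}
Let $\D$ be an acyclic hypergraph on $I$, with a perfect ordering. Put $t_1=\one_{\hat C_1}$ and $t_k=\one_{\hat C_k}-\one_{\hat N_k}$ for $2\leq k\leq n$. The $t_k$ are the indicator functions of a partition of $\D$. For any signs $\varepsilon_k=\pm1$,
\[
\Big\|\sum_k\varepsilon_kt_k\Big\|_M\leq2n-1 .
\]
In particular $M(\D)\leq2n-1$.
\end{lem}

\begin{proof}
The function $t_k$ indicates the faces with last vertex $v_k$, the empty face being added when $k=1$. The sum is a combination, with coefficients $\pm1$, of $2n-1$ functions $\one_{\hat a}$. Each of these has M\"obius norm $1$.
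\end{proof}

\begin{nota}
If $Y$ is a cover and $y\in Y_I$, let $\D(y)=\{a\subseteq I:y_a\text{ is a face}\}$. This is the complex induced on the coordinates of $y$, so it is an acyclic hypergraph by Theorem \ref{cover}. The map $y\mapsto\D(y)$ is Borel and takes finitely many values.
\end{nota}

\begin{thm}\label{main}
For every hypergraph $\B$ on $n$ variables,
\[
\frac{M(\B)}{2n-1}\leq\gamma(\B)\leq\beta(\B)\leq M(\B).
\]
For every $n$, the factor $2n-1$ is the best possible in this statement.
\end{thm}

\begin{proof}
By Proposition \ref{upper}, only the first inequality needs a proof. Let $Y$ be the cover of $\B$. By \eqref{lift}, $(L_a,a\in\B)$ is a consistent family, and so is its image on the finite alphabets $X^j_i$. Each of these images has a solution of norm at most $\gamma(\B)$. Lemma \ref{limit} gives a signed measure $\mu$ on $Y_I$ such that
\begin{equation}\label{universal}
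\|\mu\|\leq\gamma(\B),\qquad\mu_a=L_a\quad(a\in\B).
\end{equation}
If $a\in\B$, then $\mu\{y:a\in\D(y)\}=1$, because $L_a$ is concentrated on faces. If $a\notin\B$, then $Y$ has no face of type $a$. Therefore
\[
\one_\B=\int\one_{\D(y)}\,d\mu(y).
\]
Taking M\"obius norms and using Lemma \ref{small} gives $M(\B)\leq(2n-1)\gamma(\B)$.

If $\B$ consists of the empty set and the singletons, then $M(\B)=2n-1$, and the product measure shows that $\gamma(\B)=1$.
\end{proof}

\begin{thm}\label{inter}
For all lower sets $\B,\C$ on $n$ variables,
\[
\frac{M(\B,\C)}{2n-1}\leq\iota(\B,\C)\leq M(\B,\C).
\]
\end{thm}

\begin{proof}
Write $\iota=\iota(\B,\C)$. The upper bound is in Proposition \ref{upper}.

\underline{Two laws.} For each $b\notin\B\cap\C$, take bits $(\xi_{b,i})_{i\in b}$ that are uniform subject to having an even sum, independently for different $b$. Let $p^+$ be the joint law of the variables $x_i=(\xi_{b,i})_{b\ni i}$, $i\in I$. Define $p^-$ in the same way with odd sums. A set $a\in\B\cap\C$ contains none of these $b$, so $p^+_a=p^-_a$.

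Let $X$ be the complex whose faces are the restrictions of the points in the supports of $p^+$ and $p^-$. A face of type $a\notin\B\cap\C$ comes from only one of the two laws, as the parity of $\sum_{i\in a}\xi_{a,i}$ shows. This gives it a sign, which it shares with all its subfaces of type outside $\B\cap\C$. The faces of the cover $Y$ inherit these signs.

Put $u^\pm=\sum_xp^\pm(x)L_x$ and $\nu=(u^+-u^-)/2$, so that $\|\nu\|\leq1$. By \eqref{lift}, $\nu_a=0$ for $a\in\B\cap\C$. For the other sets $a$, the measure $u^\pm_a$ is concentrated on the faces of sign $\pm$.

\underline{A signed measure.} Let $\nu^j$ be the image of $\nu$ on $X^j_I$. On this finite product take $f\in\U(\B)$ and $g\in\U(\C)$. Choose $h\in\U(\B\cap\C)$ with $\|f-h\|\leq\iota\|f-g\|$. Then
\[
\Big|\int f\,d\nu^j\Big|=\Big|\int(f-h)\,d\nu^j\Big|\leq\iota\|f-g\| .
\]
So $f-g\mapsto\int f\,d\nu^j$ is a well-defined linear form on $\U(\B)+\U(\C)$, of norm at most $\iota$. By the Hahn--Banach theorem and Lemma \ref{limit}, there is a signed measure $\mu$ on $Y_I$ with
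\[
\|\mu\|\leq\iota,\qquad\mu_a=\nu_a\quad(a\in\B),\qquad\mu_a=0\quad(a\in\C).
\]

\underline{A multiplier.} Fix a perfect ordering for each acyclic hypergraph on $I$. For $y\in Y_I$, apply Lemma \ref{small} to $\D(y)$. Take for $\varepsilon_k$ the sign of the face $y_{C_k}$ if $C_k\notin\B\cap\C$, and $\varepsilon_k=1$ otherwise. We obtain a function $t_y=\sum_k\varepsilon_kt_k$, depending on $y$ in a Borel way, with $\|t_y\|_M\leq2n-1$.

For $a\notin\B\cap\C$, the value $t_y(a)$ is the sign of $y_a$ if $y_a$ is a face, and $0$ if it is not. In particular it depends only on $y_a$. Hence $t=\int t_y\,d\mu(y)$ equals $1$ on $\B\setminus\C$ and $0$ on $\C\setminus\B$. We conclude that $M(\B,\C)\leq\|t\|_M\leq(2n-1)\iota$.
\end{proof}

\section{Gluing formulas}\label{sec-gluing}

The proof of Theorem \ref{main} used only the complex induced on the coordinates of $y$. We obtain the exact constant by also recording how these coordinates are joined inside $Y$.

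\subsection{Convex sets}

\begin{defn}
A set $H$ of vertices of a graph is \emph{convex} if it contains every induced path whose ends lie in $H$. The \emph{hull} $\langle A\rangle$ of a set $A$ is the least convex set that contains it.
\end{defn}

This is the monophonic convexity of \cite{FJ}. Every clique is convex. If $H$ is convex, a subset of $H$ has the same hull in the graph induced on $H$ as in the whole graph.

Write $\partial Z$ for the set of vertices outside $Z$ that have a neighbour in $Z$. Then $H$ is convex if and only if $\partial Z$ is a clique for every connected component $Z$ of its complement. Indeed, two non-adjacent vertices of $\partial Z$ are joined by an induced path through $Z$. Conversely, an excursion of an induced path into $Z$ starts and ends at two non-adjacent vertices of $\partial Z$.

The next statement can also be derived from Halin's tree representations of infinite chordal graphs \cite{Hal}. We give a direct proof.

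\begin{prop}\label{hull}
In a chordal graph whose cliques have bounded size, every finite set has a finite hull.
\end{prop}

\begin{proof}
We use induction on the largest size of a clique. The case without edges is clear. It is enough to show that, if $H$ is finite and convex and $v\notin H$, then $H\cup\{v\}$ lies in a finite convex set.

If no path joins $v$ to $H$, then $H\cup\{v\}$ is convex. Otherwise we may add the vertices of a path one after another, so we may assume that $v$ has a neighbour $u\in H$. Let $Z$ be the component of the complement of $H$ that contains $v$. Then $\partial Z$ is a clique containing $u$.

Let $N$ be the set of neighbours of $u$. The set $N\cup\{u\}$ is convex, since an excursion of an induced path outside it would form with $u$ an induced cycle of length at least $4$. The graph induced on $N$ has smaller cliques. By induction it has a finite convex set $H'$ containing $v$ and $\partial Z\setminus\{u\}$.

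An induced path in $N\cup\{u\}$ that contains $u$ has no interior vertex other than $u$. Hence $H'\cup\{u\}$ is convex in $N\cup\{u\}$, and therefore in the whole graph.

We claim that $H\cup(H'\cap Z)$ is convex. The components of its complement are the old components other than $Z$, and the components $Z'$ of $Z\setminus H'$. For the latter,
\[
\partial Z'\subseteq\partial Z\cup(H'\cap Z)\subseteq H'\cup\{u\}.
\]
So $Z'$ is a component of the complement of the convex set $H'\cup\{u\}$, and $\partial Z'$ is a clique.
\end{proof}

\subsection{Gluing a consistent family}

Fix a hypergraph $\B$. A \emph{$\B$-tree} is a finite acyclic coloured complex whose faces have their types in $\B$.

Let $p$ be a consistent family on finite alphabets, and let $T$ be a $\B$-tree. For a face $\sigma$ of type $a$, write $p_\sigma=p_a$. Choose a perfect ordering of $T$. For $k=1,2,\dots$, draw a letter $\xi(v_k)$ from the alphabet of the colour of $v_k$, according to $p_{C_k}$ conditioned on the letters already drawn on $N_k$. Let $P_T$ be the law of $\xi$.

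The following facts are standard for decomposable graphical models \cite{Lau}. The third is the collapsibility property of \cite{AE}.

\begin{lem}\label{glue}
The law $P_T$ has the following properties.
\begin{enumerate}
\item Its marginal on each face $\sigma$ is $p_\sigma$.
\item It does not depend on the perfect ordering.
\item Its marginal on a convex set $H$ is $P_{T[H]}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By induction on $k$, the letters on $N_k$ have law $p_{N_k}$, so those on $C_k$ have law $p_{C_k}$. Every non-empty face lies in some $C_k$.

(2) By (1), $P_T(\xi)=0$ unless $p_\sigma(\xi_\sigma)>0$ for all faces $\sigma$. In that case put $\psi_\sigma=\sum_{\tau\subseteq\sigma}(-1)^{|\sigma\setminus\tau|}\log p_\tau(\xi_\tau)$. Then
\[
\log P_T(\xi)=\sum_k\big(\log p_{C_k}(\xi_{C_k})-\log p_{N_k}(\xi_{N_k})\big)=\sum_{\sigma\neq\emptyset}\psi_\sigma ,
\]
and the last sum does not involve the ordering.

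(3) It suffices to find a perfect ordering that lists $H$ first. Let $Z$ be a component of the complement of $H$. As $\partial Z$ is a clique, Dirac's theorem gives a vertex of $Z$ that is simplicial in $T[Z\cup\partial Z]$, hence in $T$. Put this vertex last, remove it, and repeat until only $H$ remains.
\end{proof}

\begin{defn}[Scheme]
For $a\subseteq I$, an \emph{$a$-scheme} is an isomorphism class of pairs $(T,y)$, where $T$ is a $\B$-tree, $y\in T_a$ need not be a face, and the hull $\langle y\rangle$ is the whole of $T$. Let $\Omega_a$ be the countable set of $a$-schemes.

The \emph{restriction} of $\omega=(T,y)\in\Omega_I$ to $a$ is $\omega|_a=(T[\langle y_a\rangle],y_a)$. For $a\in\B$, let $\Delta_a\in\Omega_a$ be the unique scheme in which $y$ is a face.
\end{defn}

For a scheme $\omega=(T,y)$, let $P_\omega$ be the law of the letters $(\xi(y_i))_i$ under $P_T$. Lemma \ref{glue} gives
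\begin{equation}\label{natural}
(P_\omega)_a=P_{\omega|_a},\qquad P_{\Delta_a}=p_a .
\end{equation}

\begin{defn}[Gluing formula]\label{def-formula}
For $w\in\ell^1(\Omega_I)$, let $w|_a\in\ell^1(\Omega_a)$ be its image under restriction. We call $w$ a \emph{gluing formula} if $w|_a=\delta_{\Delta_a}$ for every $a\in\B$.
\end{defn}

\subsection{Main theorem for gluing formulas}

\begin{thm}\label{exact}
For every hypergraph $\B$ on a finite set, $\gamma(\B)$ is the minimum of $\|w\|_1$ over all gluing formulas $w$.
\end{thm}

\begin{proof}
Let $w$ be a gluing formula. By \eqref{natural}, $\sum_\omega w(\omega)P_\omega$ is a solution for $p$, whatever the consistent family $p$. Hence $\gamma(\B)\leq\|w\|_1$.

Conversely, let $Y$ be the cover of $\B$, and let $\mu$ be as in \eqref{universal}. The graph of $Y$ is chordal and its cliques have at most $n$ vertices. By Proposition \ref{hull} we can define
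\[
\theta_a:Y_a\to\Omega_a,\qquad\theta_a(y)=(Y[\langle y\rangle],y).
\]
Since hulls can be computed inside any convex set, $\theta_I(y)|_a=\theta_a(y_a)$ for $y\in Y_I$.

We check that $\theta_a$ is Borel. For $\omega=(T,z)\in\Omega_a$, consider the colour-preserving isomorphisms $e$ from $T$ onto induced subcomplexes of $Y$. They form a subset of a compact metrizable space, defined by finitely many open or closed conditions. This subset is $\sigma$-compact, and so is its image $A_\omega\subseteq Y_a$ under $e\mapsto e(z)$.

If $e(z)=y$, then $e^{-1}(\langle y\rangle)$ is convex in $T$ and contains $z$. So $e(T)\subseteq\langle y\rangle$. It follows that $\theta_a(y)$ is the unique scheme $\omega$ with the largest number of vertices such that $y\in A_\omega$. Thus $\theta_a^{-1}(\omega)$ is obtained from $A_\omega$ by removing countably many sets $A_{\omega'}$, and it is Borel.

Let $w$ be the image of $\mu$ under $\theta_I$. Then $\|w\|_1\leq\|\mu\|\leq\gamma(\B)$. For $a\in\B$, $w|_a$ is the image of $L_a$ under $\theta_a$. Since $L_a$ is concentrated on faces, this image is $\delta_{\Delta_a}$. So $w$ is a gluing formula.
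\end{proof}

\begin{cor}\label{computable}
There is an algorithm that, given a hypergraph $\B$ on a finite set and a rational $\epsilon>0$, computes $\gamma(\B)$ within $\epsilon$.
\end{cor}

\begin{proof}
For fixed alphabets, the consistent families form a rational polytope. The least norm of a solution is a convex function on it, so its maximum can be computed by linear programming at the vertices. Running through all alphabet sizes gives lower bounds whose supremum is $\gamma(\B)$.

Now let $w\in\ell^1(\Omega_I)$ be arbitrary. By \eqref{natural}, the marginal on $a\in\B$ of $\sum_\omega w(\omega)P_\omega$ differs from $p_a$ by at most $\|w|_a-\delta_{\Delta_a}\|_1$. These errors are compatible under marginalization. Correcting them by Lemma \ref{kellerer} gives
\[
\gamma(\B)\leq\|w\|_1+\sum_{a\in\B}|c_a|\,\|w|_a-\delta_{\Delta_a}\|_1 .
\]
The right side is continuous in $w$, and it equals $\gamma(\B)$ at an optimal gluing formula. Running through the finitely supported rational $w$ therefore gives computable upper bounds whose infimum is $\gamma(\B)$. Stop when a lower and an upper bound are within $\epsilon$.
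\end{proof}

We record a consequence of Lemma \ref{glue} for later use. If $R\subseteq I$ and $\B_R$ is acyclic, let $Q_R=P_{\B_R}\otimes\delta_{o_{I\setminus R}}$, a probability measure on $E$. For $f\in\U(\B)$ and $b\in\B$, put $\varphi_b=\int s_bf\,dp_b$. Since $s_bf$ vanishes as soon as one coordinate in $b$ takes its base value,
\begin{equation}\label{partial}
\int f\,dQ_R=\sum_{b\in\B_R}\varphi_b .
\end{equation}
On the other hand, $\mu$ is a solution if and only if $\int f\,d\mu=\sum_{b\in\B}\varphi_b$ for all $f\in\U(\B)$.

\section{Some examples around the three constants}\label{sec-examples}

\subsection{Exponential growth}

\begin{cor}\label{sphere}
Let $n\geq2$ and let $\B$ consist of all proper subsets of $I$. Then
\[
\frac{2^n-1}{2n-1}\leq\gamma(\B)\leq\beta(\B)\leq2^n-1 .
\]
\end{cor}

\begin{proof}
Here $c_a=(-1)^{n-|a|-1}$ for all $a\neq I$. Apply Theorem \ref{main}.
\end{proof}

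We do not know the exact order of these two constants between $2^n/n$ and $2^n$.

\begin{rem}\label{binary}
On binary alphabets the same marginal problem always has a solution of norm at most $n$. Let $\mu$ be any solution and put $\chi(x)=(-1)^{\sum x_i}$. Along an edge of the cube in direction $i$, the function $\chi\mu$ changes by $\pm p_{I\setminus\{i\}}(x_{I\setminus\{i\}})$. The absolute values of these changes add up to $n$. Let $m$ be a median of $\chi\mu$. The edge-isoperimetric inequality of the cube gives $\sum_x|\chi(x)\mu(x)-m|\leq n$, and $\mu-m\chi$ is again a solution.
\end{rem}

\begin{cor}
Let $I=J_1\sqcup J_2$ with $|J_1|=|J_2|=k\geq1$. Let $\B=\{a:J_1\not\subseteq a\}$ and $\C=\{a:J_2\not\subseteq a\}$. Then
\[
\frac{2^k-1}{4k-1}\leq\iota(\B,\C)\leq2^k-1 .
\]
\end{cor}

\begin{proof}
We have $M(\B,\C)\leq M(\B)=2^k-1$. For the reverse inequality consider the linear form
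\[
\ell(t)=\sum_{a\subseteq J_1}(-2)^{|a|}t(a\cup J_2)-\sum_{a\subseteq J_2}(-2)^{|a|}t(J_1\cup a).
\]
It takes values in $\{0,\pm1\}$ on the functions $\one_{\hat b}$, so $|\ell(t)|\leq\|t\|_M$. The two terms containing $t(I)$ cancel. If $t=1$ on $\B\setminus\C$ and $t=0$ on $\C\setminus\B$, then $\ell(t)=(-1)^k-(-2)^k$. Hence $M(\B,\C)=2^k-1$, and Theorem \ref{inter} applies.
\end{proof}

\subsection{Joins and Bell scenarios}

The \emph{join} of two hypergraphs on disjoint sets is $\B*\C=\{a\cup b:a\in\B,\ b\in\C\}$. M\"obius coefficients multiply under joins, so $M(\B*\C)=M(\B)M(\C)$. The numbers of variables only add. Theorem \ref{main} therefore identifies the M\"obius norm as an exact growth rate.

\begin{cor}
Let $\B^{*N}$ be the join of $N$ copies of a hypergraph $\B$. Then
\[
\lim_{N\to\infty}\gamma(\B^{*N})^{1/N}=M(\B).
\]
\end{cor}

The Bell scenario with $N$ parties is the hypergraph on $I=I_1\sqcup\dots\sqcup I_N$ whose members meet each set of settings $I_r$ at most once. Its consistent families are the no-signalling correlations. By duality, $\gamma$ is the supremum of the ratios $|\sum_a\int f_a\,dp_a|\,/\,\|\sum_af_a\|$. This is the largest no-signalling violation of a Bell inequality with real coefficients and arbitrarily many outcomes.

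\begin{cor}
For the Bell scenario with $N\geq2$ parties and $m_r=|I_r|\geq1$ settings,
\[
\frac{\prod_{r\leq N}(2m_r-1)}{2\sum_rm_r-1}\leq\gamma(\B)\leq\prod_{r<N}(2m_r-1).
\]
In particular, $\gamma(\B)$ tends to the upper bound when $m_N\to\infty$ with the other $m_r$ fixed.
\end{cor}

\begin{proof}
The lower bound is Theorem \ref{main}. Let $\B'$ be the scenario of the first $N-1$ parties, with coefficients $c'_a$. For $a\in\B'$, the hypergraph $\B_{a\cup I_N}$ is acyclic, as one sees by listing $a$ first. For every $b\in\B$ we have $\sum_{a\supseteq b\setminus I_N}c'_a=1$. By \eqref{partial}, $\sum_ac'_aQ_{a\cup I_N}$ is a solution. Its norm is at most $M(\B')$.
\end{proof}

For $m_r=m$, the upper bound $(2m-1)^{N-1}$ is the one obtained in \cite{Lou} for quantum correlations.

\subsection{An exact value}

\begin{prop}
If $\B$ consists of the empty set and the vertices and edges of a cycle of length $n\geq3$, then $\gamma(\B)=n/(n-2)$.
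\end{prop}

\begin{proof}
Let $p$ be a consistent family. For an edge $e$, let $P^e$ be the law glued along the path obtained by deleting $e$, and let $p'_e$ be its marginal on $e$. The $p'_e$ define a consistent family $p'$ with the same vertex marginals as $p$. The measure $\sum_eP^e$ has marginals $(n-1)p+p'$. So if $\mu'$ solves $p'$, then $(\sum_eP^e-\mu')/(n-1)$ solves $p$. Hence $\gamma\leq(n+\gamma)/(n-1)$, which gives $\gamma\leq n/(n-2)$.

Conversely, take $I=\Z/n$ and $E_i=\{0,\dots,q-1\}$ with $q\geq2$. Under $p_{\{i,i+1\}}$, let $x_i$ be uniform and $x_{i+1}\equiv x_i+1$ modulo $q$. Put $f(x)=\sum_i\operatorname{sgn}(x_{i+1}-x_i)$. A non-constant cyclic sequence has an ascent and a descent, so $\|f\|\leq n-2$. Every solution gives $f$ the integral $n(1-2/q)$. Let $q\to\infty$.
\end{proof}

\section{The marginal problem for infinite collections of random variables}\label{sec-infinite}

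Let $I$ now be any non-empty set. A hypergraph $\B$ on $I$ is a lower set of finite subsets that contains the singletons. The interaction decomposition of cylindrical functions exists on every product \cite{SP}. Kellerer's theorem, however, needs a condition on $\B$. Below, $W$ ranges over the non-empty finite subsets of $I$.

\begin{thm}\label{infinite}
Consider the following properties of a hypergraph $\B$ on $I$.
\begin{itemize}
\item[(K)] For all compact metrizable spaces $E_i$, every consistent family of Borel probability measures on $\B$ is the family of marginals of a finite signed measure on the product $\sigma$-algebra.
\item[(B)] $\sup_W\gamma(\B_W)<\infty$.
\item[(L)] $\sup_WM(\B_W)/|W|<\infty$.
\item[(S)] The finite subgraphs of the graph of $\B$ have bounded average degree.
\end{itemize}
One always has $(\mathrm S)\Rightarrow(\mathrm K)\Leftrightarrow(\mathrm B)\Rightarrow(\mathrm L)$. If the members of $\B$ have bounded size, the four properties are equivalent, and they are also equivalent to $(\mathrm K)$ restricted to finite alphabets.
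\end{thm}

\begin{proof}
\underline{(B) implies (K).} Let $C$ be the supremum in (B). Fix metrics on the $E_i$ and a point $o\in E$. Given $W$ and $\delta>0$, choose for $i\in W$ a Borel map $E_i\to E_i$ with finite range that moves points by at most $\delta$. The image of the family on $\B_W$ has a solution of norm at most $C$. Take its product with the Dirac mass at $o_{I\setminus W}$.

As $W$ increases and $\delta\to0$, these measures have a weak$^*$ cluster point in $C(E)^*$. Continuous functions on each $E_a$ are uniformly continuous, so the cluster point has the required marginals.

\underline{(K) implies (B).} Suppose that (B) fails. Choose sets $W_j$ and consistent families $p^j$ on $\B_{W_j}$, with finite alphabets $E_i^j$, all of whose solutions have norm at least $j$. Extend $p^j$ to $\B$ by taking $E^j_i$ to be a point for $i\notin W_j$. Put $E_i=\prod_jE_i^j$ and $p_a=\bigotimes_jp_a^j$. A solution for $p$ projects to a solution for each $p^j$, so it cannot have finite norm.

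\underline{(B) implies (L).} This follows from Theorem \ref{main}.

\underline{(S) implies (B).} Let the integer $d$ bound the average degrees, and replace $\B$ by some $\B_W$. Removing vertices of least degree one at a time, we can order $W$ so that each vertex has at most $d$ earlier neighbours. Members of $\B$ then have at most $d+1$ elements.

Let $p$ be a consistent family, and let $f\in\U(\B)$ with $\|f\|\leq1$. With $\varphi_b$ as in \eqref{partial}, put $\Phi_m=\sum_{|b|=m}|\varphi_b|$. By the Hahn--Banach theorem, it is enough to bound $\sum_m\Phi_m$ in terms of $d$. We have $\Phi_0=|f(o)|\leq1$.

Fix $m\geq1$. Let $\F$ be the set of $b\in\B$ with $|b|=m$ and $\varphi_b\geq0$. Let $V$ be a uniformly random subset of $W$. For $v\in V$, let $A(v)$ consist of $v$ and its earlier neighbours in $V$. Put
\[
R=\{v\in V:A(v)\text{ is contained in a member of }\F\}.
\]
The order of $W$ induces a perfect ordering of $\B_R$, so $\B_R$ is acyclic. A member of $\B_R$ with last vertex $v$ lies in $A(v)$. Hence it has size less than $m$ or belongs to $\F$. Equation \eqref{partial} gives
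\[
\sum_{b\in\F,\ b\subseteq R}\varphi_b\leq1+\sum_{l<m}\Phi_l .
\]

Let $b\in\F$. Suppose that $b\subseteq V$, and that $V\setminus b$ contains no earlier neighbour of a vertex of $b$. Then $b\subseteq R$. This event concerns at most $(d+1)^2$ vertices, so its probability is at least $2^{-(d+1)^2}$. Take expectations, and argue in the same way for the negative $\varphi_b$. We obtain
\[
\Phi_m\leq2^{(d+1)^2+1}\Big(1+\sum_{l<m}\Phi_l\Big).
\]
Induction on $m\leq d+1$ gives the required bound.

\underline{Members of size at most $k$.} Each edge of $\B_W$ lies in a maximal member, and each maximal member has M\"obius coefficient $1$. So $\B_W$ has at most $\binom k2M(\B_W)$ edges, and (L) implies (S).

Finally, suppose that (S) fails. It still fails after any finite set of vertices is deleted, and therefore so does (B). The sets $W_j$ in the second step can then be chosen pairwise disjoint. With this choice every $E_i$ is finite, so (K) fails for finite alphabets.
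\end{proof}

\begin{rem}
The bound on the sizes is needed for the equivalence. The hypergraph of all finite subsets of an infinite set satisfies (K), by Kolmogorov's extension theorem, but not (S).
\end{rem}

\end{document}
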